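# A Complete Criterion for the Value of Remembering and Signalling in Soluble Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for value of information (VoI) use the graph of a decision problem to identify the observations that can matter to an agent. With several decisions, the known complete criterion treats one observation of a chance node, and requires the diagram to be soluble once that observation is included. This paper gives a complete, polynomial-time criterion for any set of observations, of chance nodes or of past decisions. The diagram may be soluble before the observations are added, after they are added, or at any stage in between. In particular, we settle when a past decision must be remembered in a soluble diagram. The proof uses two new tools: a *dependence graph*, which records when optimal actions determine one another, and *gated tests*, which force a decision to copy a value while keeping that value from other decisions.

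## 1 Introduction

Many questions about the safety and fairness of an agent come down to which variables it has a reason to observe (Everitt et al. 2021). An influence diagram (ID) lets us ask this without knowing the probabilities or utilities. A graphical criterion for VoI is *sound* if the observations it discards are worthless in every model, and *complete* if every observation it keeps is valuable in some model.

Van Merwijk, Carey and Everitt (2022) proved the following completeness theorem. In a soluble ID graph, a link from a chance node to a decision has positive VoI in some model exactly when it survives the reduction of Nilsson and Lauritzen (2000). Their theorem does not cover links from past decisions, which they leave for future work and which Carey, Lee and Evans (2024) also list as unresolved. Nor does it cover sets of links, or a new link that destroys solubility.

| Node | $W$ | $Z$ | $E$ | $D$ | $U_1$ | $U_2$ | $U_3$ |
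|---|---|---|---|---|---|---|---|
| Type | chance | decision | decision | decision | utility | utility | utility |
| Parents | none | $W$ | $W,Z$ | $Z,E$ | $W,E$ | $Z,E$ | $Z,D$ |

*Figure 1: A soluble graph. Must $D$ remember $Z$?*

Figure 1 shows the difficulty. The reduction deletes $E\to D$ and keeps $Z\to D$. Moreover, $Z$ can respond to a chance node that $D$ does not see. Yet $Z\to D$ has zero VoI in every model. Given $w$, the agent maximises $U_1(w,e)+U_2(z,e)+U_3(z,d)$, and once $e$ is fixed the best $z$ does not depend on $w$. So $D$ can reconstruct $Z$ from the *later* decision $E$. Either link into $D$ can be dropped, but not both.

Our contributions are:

- **A complete criterion for sets of links.** It compares any two nested information structures that have a soluble graph between them (Section 3).
- **The dependence graph.** Its vertex cuts are the sets of observations that a decision can safely rely on (Section 4). This gives an algorithm for the cheapest lossless memory (Section 6).
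- **Gated tests.** These provide the models that prove completeness (Section 5).

## 2 Setup

**Definition 1 (ID graph and model).** An *ID graph* is a finite directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. Edges into decisions are *information links*. A *model* $M$ gives each node a finite nonempty domain, real for utility nodes, and gives each non-decision node a conditional distribution given its parents.

A *policy* gives each decision a conditional distribution given its parents. Let $v_M(G)$ be the greatest expected sum of utilities over policies on $G$. This expectation is multilinear in the decision rules, so a deterministic policy attains the maximum.

We write $H\subseteq G$ if $H$ is obtained from $G$ by deleting information links. Such graphs have the same models, and $v_M(H)\le v_M(G)$.

We write $\mathrm{Pa}$ for parents, $\mathrm{Fa}(D)=\mathrm{Pa}(D)\cup\{D\}$, and $\mathrm{An}$ for ancestors. A node counts as its own ancestor but not as its own descendant. The set of utility descendants of $D$ is $\mathbf U(D)$, and their sum is $\mathcal U_D$.

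We use the walk form of d-separation (Shachter 1998). A walk may repeat nodes and edges. It is *active given* $T$ if each interior occurrence of a node lies in $T$ exactly when it is a collider. For $A\ne U$ and $U\notin T$, there is such a walk from $A$ to $U$ if and only if $A\not\perp U\mid T\setminus\{A\}$. Suffixes of active walks are active.

**Definition 2 (Solubility).** Add a new parent $\Pi_E$ to each decision $E$. The graph is *soluble* if its decisions can be ordered so that $\Pi_E\perp\mathbf U(D)\mid\mathrm{Fa}(D)$ whenever $E$ precedes $D$.

**Definition 3 (Reduction; Nilsson and Lauritzen 2000).** A link $X\to D$ is *nonrequisite* if $X\perp\mathbf U(D)\mid\mathrm{Fa}(D)\setminus\{X\}$, and *requisite* otherwise. The *minimal d-reduction* $G^*$ is obtained by deleting nonrequisite links one at a time until none remains.

## 3 Value of Information

**Definition 4 (VoI).** For $H\subseteq G$, the *value of information* in $M$ of the links of $G$ that are missing from $H$ is $v_M(G)-v_M(H)$.

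From now on, $H\subseteq K\subseteq G$ are ID graphs, $K$ is soluble, and $S=K^*$. Neither $H$ nor $G$ need be soluble. **Graph notions without a subscript refer to $S$.**

The first half of the criterion compares what a decision would like to know with what could be passed to it.

**Definition 5 (Region and signal set).** The *region* $R(D)$ consists of the nodes outside $\mathrm{Fa}(D)$ that have a walk to $\mathbf U(D)$ active given $\mathrm{Fa}(D)$. It includes $\mathbf U(D)$. For an ID graph $J\supseteq S$, the *signal set* $\mathrm{Sig}_J(D)$ is the union of $\mathrm{Fa}_J(E)$ over all decisions $E\in\mathrm{An}_J(D)$.

The second half groups a decision with the later decisions whose actions it can already foresee.

**Definition 6 (Dependence graph).** For a decision $D$, define $F(D)$ recursively in topological order. It contains each decision $E$ that descends from $D$ and has $\mathrm{Pa}(E)\subseteq\mathrm{Fa}(D)\cup F(D)$. Let $L(D)$ contain the other decisions that descend from $D$, and put
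$$B(D)=\{D\}\cup F(D),\qquad T(D)=\mathrm{Pa}(D)\cup B(D).$$
We call $B(D)$ the *block* of $D$. Each $U\in\mathbf U(D)$ defines a *scope of $D$*, namely the set of nodes in $T(D)$ that have a walk to $U$ active given $T(D)$.

The *dependence graph* has an edge $A\Rightarrow D$ whenever $A\ne D$ and some scope of $D$ contains both $A$ and $D$. A *chain* is a directed path in this graph that starts at a chance node and repeats no node.

**Theorem 7 (VoI Criterion).** *Let $H\subseteq K\subseteq G$ be ID graphs with $K$ soluble. Some model $M$ has $v_M(G)>v_M(H)$ if and only if some decision $D$ satisfies one of these conditions:*

- **(a) Signalling.** *$\mathrm{Sig}_G(D)$ meets $R(D)$.*
- **(b) Remembering.** *Some chain ending at $D$ contains no node of $\mathrm{Pa}_H(D)$.*

*More precisely, some decision satisfies (a) if and only if $v_M(G)>v_M(K)$ for some $M$. Some decision satisfies (b) if and only if $v_M(K)>v_M(H)$ for some $M$. Both conditions can be checked in polynomial time.*

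With $K=H$, condition (a) decides the value of adding arbitrary links to a soluble graph. For example, take the graph with edges $D\to D'\to U\leftarrow X$ and add $X\to D$. The result is insoluble, and $X\in\mathrm{Sig}_G(D')\cap R(D')$, so the new link can be valuable.

With $K=G$, condition (b) decides the cost of deleting arbitrary links from a soluble graph. For one link it reads as follows.

**Corollary 8 (One link).** *Let $G$ be soluble and contain $X\to D$, where $X$ is a chance node or a decision. The link has positive VoI in some model if and only if it lies in $G^*$ and some chain ending at $X$ contains no node of $\mathrm{Pa}_G(D)\setminus\{X\}$.*

A chance node is a chain by itself, so for chance nodes this is the theorem of van Merwijk, Carey and Everitt (2022).

In Figure 1, the only chain to $D$ is $W\Rightarrow E\Rightarrow Z\Rightarrow D$, so $D$ needs exactly one of $E$ and $Z$. Now add a new chance parent to both $E$ and $U_1$. Then $E$ leaves the block of $Z$, the edge $W\Rightarrow Z$ appears, and $Z\to D$ can be valuable.

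## 4 The Dependence Graph and Soundness

We first record the shape of active walks and blocks. Proofs of the next two lemmas, and of Corollary 8, are in Appendix A.

**Definition 9 (Regular walk).** A walk to $\mathbf U(D)$, active given $\mathrm{Fa}(D)$, is *regular for $D$* if:

- each interior decision descends from $D$, is not a fork, and is followed by a directed remainder of the walk; and
- if the first edge points into the first node, then that node is a chance node.

**Lemma 10 (Walks).** *For each decision $D$:*

1. *$S$ is soluble, and $\mathrm{Sig}_S(D)\subseteq\mathrm{Sig}_K(D)$ is disjoint from $R(D)$.*
2. *Suppose that a walk from a decision $E\notin\mathrm{Fa}(D)$ to $\mathbf U(D)$ is active given $\mathrm{Fa}(D)$ and begins with an edge out of $E$. Then it is directed, and $E$ descends from $D$.*
3. *Let $J\supseteq S$ be an ID graph. A walk in $S$ from $\mathrm{Sig}_J(D)$ to $\mathbf U(D)$, active given $\mathrm{Fa}(D)$, is regular if no interior non-collider lies in $\mathrm{Sig}_J(D)$. In particular, every such active walk from a parent of $D$ is regular.*

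**Lemma 11 (Blocks).** *For each decision $Z$:*

1. *A walk to $\mathbf U(Z)$ that is active given $T(Z)$ is active given $\mathrm{Fa}(Z)$. It is regular if it starts in $T(Z)$, and directed if it starts in $B(Z)$.*
2. *Decisions that descend from a member of $L(Z)$ lie in $L(Z)$. Each member of $L(Z)$ has a parent that lies in $L(Z)$ or is a chance node in $R(Z)$.*
3. *If $E\in B(Z)$, then $T(E)\subseteq T(Z)$ and $T(Z)\cap R(E)\subseteq F(E)$.*
4. *If $E\in B(Z)$ and $A\ne E$ lie in a common scope of $Z$, then $A\Rightarrow E$.*
5. *If $Z$ lies on a chain, some earlier node of the chain is a parent of $Z$.*
6. *Each parent of $Z$ has a directed path to $Z$ in the dependence graph whose interior lies in $F(Z)$.*

Soundness consists of the next two lemmas, proved in Appendix B.

**Lemma 12 (No gain from signalling).** *If no decision satisfies (a), then $v_M(G)=v_M(K)=v_M(S)$ for all $M$.*

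**Lemma 13 (No loss from forgetting).** *If no decision satisfies (b), then $v_M(H)=v_M(K)$ for all $M$.*

The idea of Lemma 13 is that the decisions in a block jointly maximise a sum with one term per scope. If ties are broken consistently, any group of these decisions is determined by its neighbours in the dependence graph. A set that cuts every chain to $D$ therefore determines the optimal action at $D$.

## 5 Completeness of the VoI Criterion

We build models in which the better informed agent can pass a collection of checks with certainty, and the other agent cannot. Proofs of the lemmas are in Appendix C.

Each non-utility node holds a tuple of *registers*. A register at a chance node is either a *source*, which is uniform and independent, or a fixed function of registers that it *reads*. It may read registers of parents and earlier registers of its own node. Each utility node equals minus the number of its failed *checks*, which are conditions on its parents' registers.

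A *world* assigns values to all sources. A deterministic policy is *perfect* if no check fails in any world. Thus the optimal value is zero if a perfect policy exists, and negative otherwise.

### 5.1 Parameterising one test

A *wire* carries a register $r$ along a directed path of $S$. It has one new register at each interior node. It *delivers* the last of these, or $r$ if there are none, to the final node. We specify the behaviour of wire registers below. A pair of registers may be carried as one.

**Definition 14 (Test).** A *test* at a decision $Z$ has an *input* register $a$ at a node $A$, a regular walk $p$ from $A$ to some $U\in\mathbf U(Z)$, and a directed path $q$ from $Z$ to $U$. It gives $Z$ an *output* register $z$ with the domain of $a$, and a *bit* $b$. A wire along $q$ carries $(z,b)$ to $U$.

If $p$ is directed, a wire along $p$ carries $a$ to $U$, which checks that $(z,b)=(a,0)$.

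Otherwise $p$ has the form
$$A\dashrightarrow C_1\dashleftarrow Y_1\dashrightarrow C_2\dashleftarrow\cdots\dashrightarrow C_k\dashleftarrow Y_k\dashrightarrow U,$$
where the first segment may have length zero. A wire carries $a$ to $C_1$. Each $Y_j$ holds a source $t_j:\mathrm{dom}(a)\to\{0,1\}$, called a *table*, which wires carry along both adjacent segments. The nodes $C_j$ hold the *collider registers*
$$c_1=t_1\cdot\mathbf 1_a,\qquad c_j=t_{j-1}\oplus t_j\quad(j\ge2),$$
where $\mathbf 1_a$ is the indicator function of the value of $a$. The node $U$ checks that $t_k(z)=b$.

All formulas refer to delivered values, and repeated occurrences of a node use separate registers. By regularity, the $Y_j$, the $C_j$ and the interior nodes of wires into the $C_j$ are chance nodes. Every $C_j$ is a parent of $Z$, except possibly when $C_j=C_1=A$.

The decision answers *honestly* by setting $z=a$ and $b=(c_1\oplus\cdots\oplus c_k)(a)$, with $b=0$ when $p$ is directed. If the wires copy correctly, the sum telescopes to $t_k(a)$ and the check is passed.

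### 5.2 Relaying through later decisions

On a *plain* wire, a register at a chance node copies its predecessor. A register at a decision $E$ is the output of a new plain test at $E$, called a *subtest*, whose input is the predecessor. A test is *plain* if all its wires are plain.

The subtest exists because every link of $S$ is requisite, and Lemma 10(3) makes its walk regular. The recursion ends because $E$ descends from the decision being tested.

Plain tests suffice for (a), but not for (b). There we need a decision to copy a bit that $D$ cannot learn in $H$, and a relaying decision observed by $D$ might reveal it. We therefore let relays be switched off by chance events that the tested decision cannot see.

### 5.3 Gated tests

Fix an edge $A\Rightarrow Z$. Give every chance node outside $\mathrm{Sig}_K(Z)$ a new source bit, its *gate*. Next treat each $E\in L(Z)$ in topological order. Its gate is the output of a plain *gate test*, whose input is the gate of a parent supplied by Lemma 11(2).

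A *gated test* uses plain wires for its tables, and *gated wires* for $a$ and $(z,b)$. Each register on a gated wire has the domain of its predecessor together with a new symbol, its *blank*.

- At a chance node, the register copies its predecessor if the node's gate is 1, and is blank otherwise.
- At a decision $E$, it is the output of a gated subtest whose input is the predecessor. We restrict the domain of $E$ so that this output is its blank exactly when the gate of $E$ is 0. In that case the subtest's bit must be 0.

Two further changes are made to Definition 14. The check is waived if $z$ is its own blank, or if either gated wire delivers one of that wire's blanks. Also, $c_1=t_1$ if the wire carrying $a$ delivers one of its blanks.

An honest decision outputs a blank when its gate requires it, and otherwise answers as before. Since $c_1(a)=t_1(a)$ still holds, honest answers pass every check.

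The *root test* for $A\Rightarrow Z$ is the gated test at $Z$ whose walks $p,q$ witness this edge. They are regular and directed, respectively, by Lemma 11(1). Its output has no blank.

Every interior node of a gated wire has a gate. Indeed, its chance nodes lie in $R(E)$ for some $E\in\{Z\}\cup L(Z)$, so they are outside $\mathrm{Sig}_K(E)\supseteq\mathrm{Sig}_K(Z)$. Its decisions lie in $L(Z)$. For the root test this holds because they descend from $Z$ and avoid $T(Z)$. For subtests it follows from Lemma 11(2).

### 5.4 Proving positive VoI

The *family* of a test consists of the test and, recursively, its subtests. Its *inner registers* are the tables and wire registers of its family, together with the bits of all these subtests. Three facts follow from the construction.

- **(F1)** Inner registers of a test at $Z$ lie at nodes outside $\mathrm{Sig}_K(Z)$. Each lies in $R(E)$, where $E$ is $Z$ or a descendant of $Z$, so Lemma 10(1) applies.
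- **(F2)** A chance register that reads an inner register of a test is either inner too, or a collider register of its family.
- **(F3)** Under any policy, a test's collider registers are zero whenever its tables are zero.

Order the registers along a topological order of $K$, placing each after those it reads.

**Lemma 15 (Invisibility).** *Fix a deterministic policy on $K$, a decision $Z$, and a set $\mathcal I$ of registers at nodes outside $\mathrm{Sig}_K(Z)$. Suppose that two worlds agree on all sources outside $\mathcal I$, but give $Z$ different values. Among registers outside $\mathcal I$ at nodes of $\mathrm{An}_K(Z)$, the first that differs is a chance register that reads a member of $\mathcal I$.*

Call a world *open* for a system of gates if its gate sources are 1 and all tables in the families of its gate tests are zero.

**Lemma 16 (Forcing).** *Fix a perfect policy on $K$ and a test. Then $(z,b)=(a,0)$ in every world in which the tables of the test's family are zero, provided that the world is open if the test is gated.*

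These two lemmas yield the required models.

**Lemma 17.** *If some decision satisfies (a), then some model has $v_M(K)<v_M(G)=0$.*

**Lemma 18.** *If some decision satisfies (b), then some model has $v_M(H)<v_M(K)=0$.*

*Proof of Theorem 7.* Lemmas 12 and 17 give the equivalence for (a), and Lemmas 13 and 18 give the equivalence for (b). The first assertion follows because $v_M(H)\le v_M(K)\le v_M(G)$ for every model. The reduction, regions and scopes require polynomially many d-separation queries. The rest of the criterion is graph reachability. ∎

## 6 Applications

A designer may wish to limit what an agent stores, for reasons of cost or privacy, without reducing its performance. Although the resulting graph may be insoluble, condition (b) constrains each decision's observations separately.

**Corollary 19 (Cheapest memory).** *Let $G$ be soluble, with nonnegative rational costs on its information links. A cheapest $H\subseteq G$ satisfying $v_M(H)=v_M(G)$ for all $M$ can be found in polynomial time.*

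*Proof.* Take $K=G$. For each $D$, we need a cheapest subset of $\mathrm{Pa}_G(D)$ that meets every chain to $D$. Give each such parent the cost of its link as capacity, and give other nodes infinite capacity. Compute a minimum vertex cut between $D$ and a new source joined to all chance nodes. A finite cut exists by Lemma 11(5). ∎

The answer can use links that the minimal d-reduction deletes. In Figure 1, if storing $Z$ costs more than storing $E$, the cheapest choice for $D$ is the nonrequisite link $E\to D$.

## 7 Related Work

**Value of information.** The concept is due to Howard (1966). Nilsson and Lauritzen (2000) showed that reduction preserves solubility and optimal value. Lemmas 10(1) and 12 extend those facts, and the backward induction in Appendix B follows their single policy updating. Complete criteria for one decision appear in Lee and Bareinboim (2020) and Everitt et al. (2021). Shachter (2016) discusses materiality and dependence among optimal decisions.

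Lee and Bareinboim (2020) also give a sound criterion for insoluble graphs, using decisions that are determined by their parents. That closure operation underlies our blocks. Carey, Lee and Evans (2024) give a sufficient condition for positive VoI that allows insolubility and links from decisions. It concerns a single outcome node and places hypotheses on every observation in the graph. Our theorem is an exact characterisation with any number of utility nodes, but does not cover all of their graphs. Berker et al. (2026) study a different question: the largest multiplicative gain from refining information in a fixed extensive-form problem.

**Techniques.** Testing a decision on one entry of a random table, masked by exclusive-or operations and with further tests for downstream decisions, comes from the trees of systems of van Merwijk, Carey and Everitt (2022). Our registers play the role of their ID homomorphisms. The gates, and the use of worlds with zero tables in place of their normal form, are new. The exchange argument within a block is in the spirit of nonserial dynamic programming (Bertelè and Brioschi 1972). Condition (a) is related to the role of signalling in team theory (Ho and Chu 1972).

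## 8 Discussion and Conclusion

We have characterised when a set of observations can be valuable, provided that a soluble graph lies between the two information structures. Value can arise in two ways. Added links may let relevant information be signalled to a decision, or deleted links may leave a chain of dependence uncut.

The theorem makes no claim when no soluble graph lies between the two structures. Our models can also have very large domains, and we have not determined whether binary variables suffice. A further direction is to use the dependence graph to study value of control with several decisions.

## Appendix A: Walks and Blocks

We repeatedly *trace back* along a walk. If a node is a fork, or if the edge following it points into it, then it is an ancestor of a collider or of the first node.

### Proof of Lemma 10

**(1)** First work in an arbitrary soluble graph, with the region and signal set computed in that graph. We show that they are disjoint. Assume $\mathbf U(D)\neq\emptyset$, since otherwise the region is empty. The region avoids $\mathrm{Fa}(D)$ by definition.

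Let $E\neq D$ be a decision that is an ancestor of $D$. A directed path $\Pi_D\to D\dashrightarrow\mathbf U(D)$ is active given $\mathrm{Fa}(E)$. Hence $E$ precedes $D$ in the solubility order.

Suppose a parent $N$ of $E$ lies in the region. Follow a directed path from $E$ to $D$ until its first node $O$ in $\mathrm{Fa}(D)$, where possibly $O=E$. The walk
$$\Pi_E\to E\dashrightarrow O\dashleftarrow E\leftarrow N,$$
followed by the active walk from $N$ to $\mathbf U(D)$, contradicts solubility.

Suppose $E$ itself lies in the region. Its walk either begins with an edge out of $E$, so that we can prefix $\Pi_E$, or moves to a parent in the region. Both are impossible.

It remains to show that deleting a nonrequisite link $X\to D'$ preserves solubility and enlarges no region. Edge deletion preserves d-separations and can only shrink the sets $\mathbf U(\cdot)$. Only the conditioning set of $D'$ changes. Let $N$ be any node, possibly some $\Pi_E$, with $N\perp\mathbf U(D')\mid\mathrm{Fa}(D')$. Combining this with nonrequisiteness by the contraction property gives
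$$\{N,X\}\perp\mathbf U(D')\mid\mathrm{Fa}(D')\setminus\{X\}.$$
So $S$ is soluble and $R(D)\subseteq R_K(D)$. The first part, applied to $K$, completes the proof.

**(2)** If the walk had a collider, its first collider would show that $E\in\mathrm{An}(D)\cap R(D)$, contrary to (1). So it is a directed path to some $U$. Prefixing $\Pi_E$ shows that $D$ precedes $E$ in the solubility order. Since $U\in\mathbf U(E)$, a directed path $\Pi_D\to D\dashrightarrow U$ must meet $\mathrm{Fa}(E)$. Hence $E$ descends from $D$.

**(3)** Let $E$ be a decision on the walk. If the following edge points into $E$, tracing back gives $E\in\mathrm{An}_J(D)$. The next node is then an interior non-collider in $\mathrm{Sig}_J(D)$, which is excluded. So the following edge points out of $E$. This gives the condition on the first node.

If $E$ is interior, (2) shows that it descends from $D$ and that the remainder is directed. Were it a fork, tracing back would put it in $\mathrm{An}_J(D)$, contradicting acyclicity. For the final assertion, take $J=S$ and use (1). ∎

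### Proof of Lemma 11

**(1)** A collider in $B(Z)$ would be followed by one of its parents, an interior non-collider in $T(Z)$. This is impossible, so all colliders lie in $\mathrm{Pa}(Z)$ and the walk is active given $\mathrm{Fa}(Z)$.

If it starts in $\mathrm{Pa}(Z)$, apply Lemma 10(3). If it starts in $B(Z)$, its first edge points outwards for the same reason as above. Its first collider would then be both a descendant and a parent of $Z$. So it is directed, and hence regular.

**(2)** By the recursive definition, any descendant of $Z$ that is an ancestor of a member of $F(Z)$ lies in $F(Z)$. This gives the first assertion.

Each $E\in L(Z)$ has a parent $P\notin T(Z)$. Since $P\to E$ is requisite, $E$ has a utility descendant $U$. The path $P\to E\dashrightarrow U$ puts $P$ in $R(Z)$. If $P$ is a decision, Lemma 10(2) puts it in $L(Z)$.

**(3)** We have $\mathrm{Fa}(E)\subseteq T(Z)$, and induction in topological order gives $F(E)\subseteq F(Z)$. Thus $T(E)\subseteq T(Z)$.

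For the second assertion, consider $N\in T(Z)\cap R(E)$, again by induction in topological order. As $\mathrm{Fa}(Z)\subseteq\mathrm{Sig}_S(E)$, we have $N\in F(Z)$. The walk witnessing $N\in R(E)$ either begins with an edge out of $N$, or moves to a parent in $T(Z)\cap R(E)$. By Lemma 10(2) or the induction hypothesis, $N$ descends from $E$.

Any parent $P\notin\mathrm{Fa}(E)$ of $N$ lies in $T(Z)$. It also lies in $R(E)$, through a directed path from $N$ to a utility node. So $P\in F(E)$ by induction, and therefore $N\in F(E)$.

**(4)** Let $U$ define the scope. The walk from $E$ is directed, so $U\in\mathbf U(E)$ and this walk is active given $T(E)\subseteq T(Z)$.

Let $p$ be the walk from $A$. Suppose $A$ or a collider of $p$ lies outside $T(E)$, and take the last such occurrence $N$. The suffix from $N$ is active given $T(E)$, and hence given $\mathrm{Fa}(E)$ by (1). Then $N\in T(Z)\cap R(E)\subseteq F(E)$, a contradiction. So $A\in T(E)$ and $p$ is active given $T(E)$. Thus $A\Rightarrow E$.

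**(5)** Write the chain as $Z_0\Rightarrow Z_1\Rightarrow\cdots$, with $Z=Z_i$. Take the largest $j<i$ with $Z_j\notin F(Z)$, which exists because $Z_0$ is a chance node. Then $Z_{j+1}\in B(Z)$, so $Z_j\in T(Z_{j+1})\subseteq T(Z)$. As $Z_j\notin B(Z)$, it is a parent of $Z$.

**(6)** Call two distinct nodes *tied* if they share a scope of $Z$. We show, for $E\in B(Z)$ in reverse topological order, that each parent $A$ of $E$ is joined to $E$ by a sequence of ties with interior in $B(Z)$.

Choose a regular walk $p$ for $E$ from $A$ to some $U\in\mathbf U(E)$, and a directed path $q$ from $E$ to $U$. By (3), any interior non-collider of $p$ or $q$ in $T(Z)$ lies in $F(E)$. By regularity, it is entered from one of its parents, which again lies in $T(Z)$. Such nodes therefore fill initial directed segments of $p$ and $q$.

Let these segments end at $A'$ and $E'$, allowing $A'=A$ or $E'=E$. The induction hypothesis, applied to each of their edges, joins $A$ to $A'$ and $E$ to $E'$. The remainders of $p$ and $q$ are active given $T(Z)$, so $A'$ and $E'$ are equal or tied. This completes the induction.

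Now take $E=Z$ and remove repetitions. Each step enters a node of $B(Z)$, so by (4) it is an edge of the dependence graph. ∎

### Proof of Corollary 8

Apply Theorem 7 with $K=G$, and with $H$ obtained by deleting the link. Condition (a) fails by Lemma 10(1). By Lemma 11(5), any chain to a decision contains one of that decision's parents in $S$. A chain satisfying (b) must therefore end at $D$ and pass through $X$, with $X\to D$ in $S$. Its initial part is the required chain to $X$.

Conversely, Lemma 11(6) extends a chain ending at $X$ to $D$ through $F(D)$, which contains no $G$-parent of $D$. Removing repetitions gives (b). ∎

## Appendix B: Soundness

For fixed domains, $v_M$ is the maximum of finitely many polynomials in the entries of the conditional distributions. By continuity, we may assume that every chance node has a strictly positive conditional distribution.

Linearly order each decision's domain. Define a deterministic policy $\sigma$ on $S$ in reverse topological order, as follows. Let
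$$Q_D(x,d)=\mathbb E[\mathcal U_D\mid\mathrm{Pa}(D)=x,\ D=d],$$
where decisions descending from $D$ follow $\sigma$ and all other decisions are uniformly random. The conditioning event has positive probability. Let $\sigma_D(x)$ be the least maximiser of $Q_D(x,\cdot)$.

**Lemma 20 (Policy independence).** *Let $J\supseteq S$ be an ID graph in which the $S$-descendants of $D$ have no new parents. Let $\mathbf N\supseteq\mathrm{Fa}(D)$ be a set of non-utility nodes disjoint from $R(D)$. Suppose no decision in $\mathrm{An}_J(\mathbf N)$ has a new parent in $R(D)$. If a policy $\pi$ on $J$ follows $\sigma$ at the $S$-descendants of $D$, then almost surely*
$$\mathbb E_\pi[\mathcal U_D\mid\mathbf N]=Q_D(\mathrm{Pa}(D),D).$$

*Proof.* Give each decision $E$ that is not an $S$-descendant of $D$ an independent fair coin as a further parent. The coin selects between $\pi_E$ and the uniform rule. We claim that the coins and $\mathbf N\setminus\mathrm{Fa}(D)$ are d-separated from $\mathbf U(D)$ given $\mathrm{Fa}(D)$.

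Suppose there is an active walk. It cannot lie wholly in $S$, since $\mathbf N$ avoids $R(D)$. Let $P\to E$ be its last edge outside $S$.

Suppose the walk crosses this edge from $P$ to $E$. If $E$ is a non-collider, Lemma 10(2) makes it an $S$-descendant of $D$, but those have no new parents. If $E$ is a collider, then $E\in\mathrm{Fa}(D)$ and the next node is an $S$-parent of $E$ in $R(D)$. This contradicts Lemma 10(1).

Suppose instead that the walk crosses from $E$ to $P$. It continues in $S$, so $P$ is not a coin and $P\in R(D)$. Tracing back gives $E\in\mathrm{An}_J(\mathbf N)$, contrary to the hypothesis.

This proves the claim. The expectation of $\mathcal U_D$ given $\mathbf N$ and the coins is therefore a function of $\mathrm{Fa}(D)$ alone. Setting all coins to the uniform rule identifies that function as $Q_D$. Setting them all to $\pi$ gives the result. ∎

### Proof of Lemma 12

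Start with any policy on $G$, and replace its rules by those of $\sigma$ in reverse topological order of $G$. When $D$ is reached, the current policy lives on a graph $J$ with $G$-parents for decisions up to $D$, and $S$-parents for later ones. The descendants of $D$ in $J$ are its descendants in $S$. So changing its rule affects neither the distribution of its parents nor any utility outside $\mathbf U(D)$.

Since (a) fails, Lemma 20 applies with $\mathbf N=\mathrm{Fa}(D)$, both before and after the replacement. The expectation of $\mathcal U_D$ changes from $\mathbb E[Q_D(\mathrm{Pa}(D),D)]$ to $\mathbb E[\max_d Q_D(\mathrm{Pa}(D),d)]$, so it does not decrease. Thus $\sigma$ is optimal on $G$. As it is a policy on $S\subseteq K\subseteq G$, the three values agree. ∎

By Lemma 10(1), this argument always applies with $K$ in place of $G$. In particular, $\sigma$ is optimal on $K$.

### Optimising a block

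Fix a decision $Z$, and list its block in topological order as $E_1=Z,\dots,E_m$. Let $\rho$ follow $\sigma$ on $L(Z)$ and be uniform elsewhere. Define
$$\bar Q(x,y)=\mathbb E_\rho[\mathcal U_Z\mid\mathrm{Pa}(Z)=x,\ B(Z)=y].$$
All these events have positive probability, since no member of $L(Z)$ is an ancestor of $T(Z)$.

**Lemma 21 (Block optimality).** *The function $\bar Q$ is a sum of terms, each depending only on one scope of $Z$. Given $\mathrm{Pa}(Z)=x$, the actions that $\sigma$ takes on $B(Z)$ form the lexicographically least maximiser of $\bar Q(x,\cdot)$.*

*Proof.* Let $U\in\mathbf U(Z)$ have scope $\Gamma$. Suppose a walk from $T(Z)\setminus\Gamma$ to $U$ is active given $\Gamma$. Its suffix from its last node in $T(Z)\setminus\Gamma$ is active given $T(Z)$, contrary to the definition of $\Gamma$. So $U\perp T(Z)\setminus\Gamma\mid\Gamma$, which proves the first assertion.

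For a tuple $y$, let $y^j$ retain its first $j$ coordinates and compute the others using $\sigma$. Thus $y^m=y$, and $y^0$ is the tuple chosen by $\sigma$. Let $\rho_j$ modify $\rho$ by following $\sigma$ at $E_{j+1},\dots,E_m$. The rules of the block contribute factors involving only $T(Z)$, which cancel on conditioning on $T(Z)$. Therefore, for $j\geq1$,
$$\bar Q(x,y^j)=\mathbb E_{\rho_j}[\mathcal U_Z\mid\mathrm{Pa}(Z)=x,\ E_1=y_1,\dots,E_j=y_j].$$

Under $\rho_j$, the decision $E_j$ is independent of its non-descendants. So utilities outside $\mathbf U(E_j)$ contribute an amount that does not depend on $y_j$. The conditioning set avoids $R(E_j)$ by Lemma 11(3). By Lemma 20 with $J=S$, the remaining utilities contribute $Q_{E_j}(x_j,y_j)$, where $x_j$ is the value of $\mathrm{Pa}(E_j)$ in $(x,y)$. Replacing $y_j$ by $\sigma_{E_j}(x_j)$ turns $y^j$ into $y^{j-1}$, so
$$\bar Q(x,y^j)-\bar Q(x,y^{j-1})=Q_{E_j}(x_j,y_j)-\max_d Q_{E_j}(x_j,d)\le0.$$

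Summing shows that $y^0$ is a maximiser. If $y$ is another, every difference vanishes. At the first coordinate where $y$ differs from $y^0$, it is larger, because $\sigma$ chooses least maximisers. ∎

### Proof of Lemma 13

An *outcome* is an assignment to the chance nodes, together with the actions that $\sigma$ then takes. Fix $D$ and put $P=\mathrm{Pa}_H(D)$. We show that two outcomes agreeing on $P$ also agree on $D$.

Let $\Delta$ consist of the nodes with a directed path to $D$ in the dependence graph that avoids $P$, including $D$ itself. Since (b) fails, all members of $\Delta$ are decisions. Also, $A\Rightarrow E\in\Delta$ implies $A\in\Delta\cup P$.

Suppose the outcomes differ on $\Delta$. Let $Z$ be the first member of $\Delta$, in topological order, at which they differ, and put $C=\Delta\cap B(Z)$. By Lemma 11(4), each scope of $Z$ that meets $C$ is contained in
$$C\cup P\cup(\Delta\cap\mathrm{Pa}(Z)).$$
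The outcomes agree on the last two sets.

Sum the terms of $\bar Q$ whose scopes meet $C$, fixing their arguments outside $C$ at these common values. This gives one function $f$ of the actions on $C$, the same for both outcomes. By Lemma 21, in each outcome those actions are the lexicographically least maximiser of $f$. Otherwise, changing them would give a better block tuple, or an equally good and smaller one. Hence the outcomes agree on $C$, contradicting $Z\in C$.

So on outcomes, each decision $D$ is a function of $\mathrm{Pa}_H(D)$. Extend these functions arbitrarily to obtain a policy on $H$. For every assignment to the chance nodes, induction along a topological order of $K$ shows that it takes the same actions as $\sigma$. It therefore attains $v_M(K)$. ∎

## Appendix C: Completeness

### Proof of Lemma 15

A first differing register exists, because the registers of $Z$ are outside $\mathcal I$. It is not a source. Nor is it at a decision $E\in\mathrm{An}_K(Z)$. The parents of such a decision lie in $\mathrm{Sig}_K(Z)$, so all their registers are outside $\mathcal I$, come earlier, and are unchanged.

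It is therefore a chance register that reads a differing register. That register comes earlier and lies at a node of $\mathrm{An}_K(Z)$, so it belongs to $\mathcal I$. ∎

### Proof of Lemma 16

We treat plain tests first and then gated tests. Within each class we use induction, treating subtests before the test that creates them.

Let $\omega$ be a world as in the statement, and let the test be at $Z$. If it is gated, the plain case shows that all its gates equal 1 in every open world, so no register takes its own blank. By induction, the test's wires deliver their inputs correctly in $\omega$. They also do so in every world obtained from $\omega$ by changing only this test's own tables. The check is not waived in any of these worlds.

If $p$ is directed, the check gives the result. Otherwise it gives $b=t_k(z)=0$ in $\omega$. Suppose that $z=i\ne a$ in $\omega$. Form $\omega'$ by replacing each of $t_1,\dots,t_k$ with $\mathbf 1_i$.

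We claim that $Z$ is unchanged. If not, apply Lemma 15 with $\mathcal I$ the test's inner registers, as (F1) allows. By (F2), the first difference is a collider register of its family. We exclude each possibility.

- Collider registers of subtests are zero in both worlds, by (F3).
- For $j\geq2$, the register $c_j$ is zero in $\omega$ and equals $\mathbf 1_i\oplus\mathbf 1_i=0$ in $\omega'$.
- If $c_1$ were the first difference, then $a$ would be unchanged, since it is outside $\mathcal I$, comes earlier, and lies at an ancestor of $C_1$. But then $c_1=\mathbf 1_i\cdot\mathbf 1_a=0$ in $\omega'$, just as in $\omega$.

Thus $(z,b)=(i,0)$ in $\omega'$, whereas $t_k(i)=1$. The check fails, contradicting perfection. ∎

### Proof of Lemma 17

Choose a shortest walk $p$, active given $\mathrm{Fa}(D)$, from a node $X\in\mathrm{Sig}_G(D)\cap R(D)$ to $\mathbf U(D)$. Its interior non-colliders lie in $R(D)$, so by minimality they avoid $\mathrm{Sig}_G(D)$. Lemma 10(3) shows that $p$ is regular.

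If $X$ were a decision, the first edge would point out of it. Lemma 10(2) would make it a descendant of $D$, although $X\in\mathrm{An}_G(D)$. So $X$ is a chance node, and $G$ contains a directed path
$$X\to E\dashrightarrow D$$
with $E$ a decision, possibly $D$ itself.

Put a source bit $w$ at $X$, and build a plain test at $D$ with input $w$ and walk $p$. Give each interior node of the displayed path one further register, with the domain of $X$. At chance nodes, this register copies the preceding one. No checks are attached to these extra registers. The first of them, if there is one, is at the decision $E$, so (F2) remains true.

On $G$, the decisions along this path can copy the value of $X$ to $D$. Thus $D$ learns $w$, and also $c_1$ if that register is at $X$. Its other collider registers are at its parents. Honest answers to all tests are now available, and they form a perfect policy.

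Suppose a policy on $K$ is perfect. Consider the two worlds with all tables zero and $w\in\{0,1\}$. Lemma 16 gives $z=w$ in both, so $D$ differs between them.

Apply Lemma 15 with $\mathcal I$ consisting of $w$ and the test's inner registers. This is allowed by (F1) and because $X\in R(D)$. The only chance registers outside $\mathcal I$ that read it are collider registers. These are zero in both worlds by (F3), a contradiction. ∎

### Proof of Lemma 18

Let $Z_0\Rightarrow Z_1\Rightarrow\cdots\Rightarrow Z_n=D$ be a chain avoiding $\mathrm{Pa}_H(D)$. Put a source bit $w=z_0$ at $Z_0$. For each $i\ge1$, build a separate system of gates and a root test for $Z_{i-1}\Rightarrow Z_i$. The test has input $z_{i-1}$, output $z_i$ and bit $b_i$.

**A perfect policy exists on $S$.** Every subtest and gate test has its input and collider registers at parents of its decision, so it can be answered honestly. By Lemma 11(5), each $Z_i$ has a parent $Z_j$ with $j<i$. Let it output $z_j$. Induction on $i$ shows that all these outputs equal $w$, so each equals its test's input.

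The collider registers of a root test are also at parents. In particular, if $C_1=Z_{i-1}$, then the walk is not directed, so Lemma 11(1) puts $Z_{i-1}$ in $\mathrm{Pa}(Z_i)$. The root tests can therefore be answered honestly too. Hence $v_M(K)=0$.

**Every perfect policy on $K$ copies $w$ along the chain.** We show by induction on $i$ that $(z_i,b_i)=(w,0)$ in every world $\omega$ with all tables zero, whatever the gate sources.

Form $\omega'$ by setting the gate sources of the $i$th system to 1. This world is open for that system. Lemma 16 and the induction hypothesis give $(z_i,b_i)=(z_{i-1},0)=(w,0)$ in $\omega'$.

Let $\mathcal I$ contain the gates of the $i$th system, the bits and inner registers of its gate tests, and the inner registers of its root test. These all lie outside $\mathrm{Sig}_K(Z_i)$. This follows from the placement of the gate sources, from (F1), and from the fact that members of $L(Z_i)$ descend from $Z_i$.

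The only chance registers outside $\mathcal I$ that read it are collider registers, and these are zero in both worlds. By Lemma 15, $Z_i$ has the same value in $\omega$ and $\omega'$. This completes the induction.

**No policy on $H$ is perfect.** Such a policy would also be a perfect policy on $K$. Consider the two worlds with all tables and all gate sources zero, and $w\in\{0,1\}$.

By Lemma 16, every plain test outputs its input and has bit zero, and every plain wire copies correctly. Their inputs are tables, gates, or registers of previously constructed plain tests and wires. By induction along the construction, all these registers agree in the two worlds, and every gate is 0.

Consequently every register on a gated wire is its own blank, and every gated subtest has bit zero. All collider registers are zero by (F3). The root bits are zero by the preceding step. So the only registers that differ between the worlds are $z_0,\dots,z_n$, which lie on the chain.

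The chain avoids $\mathrm{Pa}_H(D)$, so $D$ has identical observations in the two worlds. Yet its output $z_n$ equals $w$ in both, a contradiction. Therefore $v_M(H)<0=v_M(K)$. ∎
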